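\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Paths}{\mathcal{U}}
\newcommand{\ps}[2]{\left\langle #1\,,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Comparison Theorem\\
for Viability Kernels via Projection on the Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The manager of a fishery or of an epidemic needs to know from which initial
states given thresholds can be respected forever. These states form a viability
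kernel. De Lara, Gajardo and Vicencio compared the kernel of a control system,
quasimonotone for a closed convex cone, with the kernel obtained by reducing the
controls and extending the desirable set by the cone. We give a short,
self-contained proof of their theorem, which rests on one scalar differential
inequality and does not need the cone to have interior points. As in their
statement, the extended desirable set lies in the domain of the dynamics. We
show by an example that this requirement cannot simply be dropped, and we remove
it when the state set is convex with nonempty interior. This last case covers
their model for the biocontrol of dengue.
\end{abstract}

\section{Introduction}

Many questions in natural resource management are about thresholds: a fish stock
should never fall too low, a number of infected individuals should never rise
too high. The initial states from which some control meets such requirements
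forever make up the \emph{viability kernel}~\cite{Aubin}. This set is hard to
compute, so it is useful to know when most controls can be ignored. De Lara,
Gajardo and Vicencio \cite[Theorem~7]{DGV} gave such a criterion for dynamics
that are quasimonotone with respect to a closed convex cone~$K$. Its substance
is that two state paths $x(\cdot)$ and $y(\cdot)$, driven by a control and by
its so-called reduction, satisfy $y(t)-x(t)\in K$ at all times.

Comparison results of this kind go back to M\"uller and Kamke for the positive
orthant \cite{Muller,Kamke}, and to Volkmann for general cones~\cite{Volkmann}.
We know of three ways to obtain them. The first, followed in~\cite{DGV}, proves
a strict comparison at a first exit time, then perturbs the equation and passes
to the limit. The second turns quasimonotonicity into a condition on tangent
cones and applies a flow invariance theorem \cite{RW,AS}. The third estimates
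the positive part of $x-y$ (see \cite[Sect.~10]{Bothe} for a recent version). It
is the most direct, but it needs a lattice order, which a general cone does not
provide.

In this note, we consider the shortest vector~$e$ such that $y+e-x\in K$. This
vector lies in the dual cone and is orthogonal to $y+e-x$, which is exactly the
premise of quasimonotonicity for the two states $x$ and $y+e$. The inequality
$\frac{d}{dt}\|e\|^2\le 2L\|e\|^2$ follows at once, with $L$ a local Lipschitz
constant, and so $e$ stays at zero. The two ingredients are classical: the
properties of~$e$ are those of Moreau's decomposition~\cite{Moreau}, and
differentiating a squared distance at a nearest point is the device behind
Bony's invariance theorem \cite{Bony,Redheffer}. Our contribution is to apply
them directly to the hypotheses of~\cite{DGV}, which removes the intermediate
steps of the first two methods and the restriction of the third.

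We obtain \cite[Theorem~7]{DGV} for every closed state set~$\XX$ and every
closed convex cone, even one with empty interior. One point of its statement
needs attention. The extended desirable set is introduced there as a subset
$\DD_K\subset\XX\times\UU$ of the domain of the dynamics, as the definition of a
viability kernel requires, and our proof uses this inclusion. It holds
automatically when $\XX=\RR^n$, and also under the condition for equality of the
kernels. If it is disregarded, the statement is false
(Example~\ref{ex:counter}). We show separately how to do without it when $\XX$
is convex with nonempty interior, or when the dynamics satisfies its assumptions
on a neighborhood of~$\XX$.

Sect.~\ref{sec:systems} sets the notation. Sect.~\ref{sec:comparison} states and
proves the comparison theorem; the whole proof consists of
Lemma~\ref{lem:nearest}, Proposition~\ref{pr:flows} and the few lines after
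Theorem~\ref{th:main}. Sect.~\ref{sec:wolbachia} returns to the biocontrol model
of~\cite{DGV}, by means of a variant proved in Appendix~\ref{app}.

\section{Controlled dynamical systems and viability kernels}
\label{sec:systems}

We recall the framework of~\cite{DGV}: flows in~\S\ref{ss:flows}, then viability
kernels in~\S\ref{ss:kernel}. Throughout, $\ps{\cdot}{\cdot}$ and $\|\cdot\|$
are the Euclidean inner product and norm of~$\RR^n$.

\subsection{Controlled dynamical systems}
\label{ss:flows}

\begin{definition}
\label{de:dynamics}
Let $\XX\subset\RR^n$ be closed and $\UU\subset\RR^m$ be Borel. A measurable
mapping $f:\XX\times\UU\to\RR^n$ is a \emph{controlled dynamics} if each
$\bar x\in\XX$ has a neighborhood~$N$ and a constant $L>0$ such that
\begin{equation}
\label{eq:lipschitz}
\|f(x,u)-f(x',u)\|\le L\|x-x'\| \;,\quad
\forall x,x'\in\XX\cap N \;,\ \forall u\in\UU \;.
\end{equation}
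\end{definition}

A \emph{control path} is a measurable mapping $u(\cdot):[0,+\infty)\to\UU$, and
$\Paths$ is the set of control paths. We say that $f$ \emph{generates a global
flow} if, for all $x_0\in\XX$ and $u(\cdot)\in\Paths$, there is a unique locally
absolutely continuous $x(\cdot):[0,+\infty)\to\XX$ such that
\[
x(0)=x_0 \quad\text{and}\quad
\dot x(t)=f\big(x(t),u(t)\big) \ \text{ for almost every } t\ge 0 \;.
\]
We then write $x(t)=\Psi_f^{u(\cdot)}(t,x_0)$.

\subsection{Desirable set and viability kernel}
\label{ss:kernel}

\begin{definition}
\label{de:kernel}
A \emph{desirable set} is any subset $\DD\subset\XX\times\UU$. For a controlled
dynamics~$f$ that generates a global flow, its \emph{viability kernel} is
\[
\VV(f,\DD)=\Big\{x_0\in\XX \;\Big|\; \exists u(\cdot)\in\Paths \;,\
\big(\Psi_f^{u(\cdot)}(t,x_0),u(t)\big)\in\DD \;,\ \forall t\ge0\Big\} \;.
\]
\end{definition}

\section{Comparison theorem for viability kernels via projection on the cone}
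\label{sec:comparison}

After the geometric preliminaries of~\S\ref{ss:cones}, we compare flows
in~\S\ref{ss:reducible} and kernels in~\S\ref{ss:main}. The proof is then
complete, and~\S\ref{ss:state} discusses the role of the state set.

\subsection{Conic preorders, quasimonotonicity and nearest points}
\label{ss:cones}

Let $K\subset\RR^n$ be a convex cone, with $0\in K$. We write $x\preceq_K x'$
when $x'-x\in K$, and we denote the \emph{dual cone} by
$K^\oplus=\{e\in\RR^n\mid \ps{k}{e}\ge0 \,,\ \forall k\in K\}$.

\begin{definition}[\cite{Volkmann}]
\label{de:qm}
A mapping $h:\XX\to\RR^n$ is \emph{$K$-quasimonotone} if, whenever $x$ and $x+p$
belong to~$\XX$,
\begin{equation}
\label{eq:qm}
p\in K \;,\quad e\in K^\oplus \;,\quad \ps{p}{e}=0
\quad\implies\quad \ps{h(x)}{e}\le\ps{h(x+p)}{e} \;.
\end{equation}
\end{definition}

Projection on the cone produces exactly the pairs $(p,e)$ that appear
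in~\eqref{eq:qm}.

\begin{lemma}[\cite{Moreau}]
\label{lem:nearest}
Let $K$ be a closed convex cone, let $p$ be the point of~$K$ nearest to
$z\in\RR^n$, and let $e=p-z$. Then $e\in K^\oplus$ and $\ps{p}{e}=0$.
\end{lemma}

\begin{proof}
Let $k\in K\cup\{-p\}$. For $s\in[0,1]$, we have $p+sk\in K$, hence
$\|e+sk\|^2\ge\|e\|^2$. Taking the derivative at $s=0$ gives $\ps{k}{e}\ge0$.
Thus $e\in K^\oplus$, and the choices $k=\pm p$ give $\ps{p}{e}=0$.
\end{proof}

\subsection{Comparison of flows under conic quasimonotonicity reducibility}
\label{ss:reducible}

\begin{definition}[{\cite[Definition~5]{DGV}}]
\label{de:reducible}
Given a convex cone $K\subset\RR^n$ and a (Borel) measurable mapping
$\phi:\UU\to\UU$, a controlled dynamics~$f$ is
\emph{$(K,\phi)$-quasimonotone reducible} if
\begin{itemize}
\item[(H1)] $f(\cdot,u)$ is $K$-quasimonotone for every $u\in\UU$;
\item[(H2)] $f(x,u)\preceq_K f\big(x,\phi(u)\big)$ for every
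$(x,u)\in\XX\times\UU$.
\end{itemize}
\end{definition}

In~\cite{DGV}, (H1) is required at each time along each control path. This is
the same condition, since constant paths are admissible. For
$u(\cdot)\in\Paths$, the \emph{reduced control path} is
$u_\phi(\cdot)=\phi\circ u(\cdot)\in\Paths$.

\begin{proposition}
\label{pr:flows}
Let $K$ be a closed convex cone, and let $f$ be a $(K,\phi)$-quasimonotone
reducible controlled dynamics that generates a global flow. Given
$u(\cdot)\in\Paths$ and $x_0\preceq_K y_0$ in~$\XX$, set
\[
x(t)=\Psi_f^{u(\cdot)}(t,x_0) \;,\qquad y(t)=\Psi_f^{u_\phi(\cdot)}(t,y_0) \;.
\]
If $x(t)+K\subset\XX$ for all $t\ge0$, then $x(t)\preceq_K y(t)$ for all
$t\ge0$.
\end{proposition}

\begin{proof}
Let $p(t)$ be the point of~$K$ nearest to $z(t)=y(t)-x(t)$, and set
\[
e(t)=p(t)-z(t) \;,\qquad \rho(t)=\|e(t)\|^2=\dist\big(z(t),K\big)^2 \;.
\]
We have $\rho(0)=0$, and we must show that $\rho$ vanishes identically.
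\medskip

\noindent$\bullet$ First, we bound $\dot\rho$. As $\dist(\cdot,K)$ is Lipschitz,
$\rho$ is locally absolutely continuous. For fixed $t>0$, the function
$s\mapsto\|p(t)-z(s)\|^2-\rho(s)$ is nonnegative and vanishes at $s=t$. Hence
$\dot\rho(t)=-2\ps{\dot z(t)}{e(t)}$ whenever both derivatives exist. Omitting
the argument~$t$, we obtain, almost everywhere,
\begin{align}
\tfrac12\dot\rho=\ps{f(x,u)-f\big(y,\phi(u)\big)}{e}
&\le\ps{f(x,u)-f(y,u)}{e} \label{eq:first}\\
&\le\ps{f(y+e,u)-f(y,u)}{e} \;. \label{eq:second}
\end{align}
Indeed, Lemma~\ref{lem:nearest} gives $e\in K^\oplus$ and $\ps{p}{e}=0$. So
\eqref{eq:first} follows from~(H2), and \eqref{eq:second} is~(H1) for the states
$x$ and $x+p=y+e$, which both lie in $x+K\subset\XX$.
\medskip

\noindent$\bullet$ Second, suppose that $\tau=\inf\{t\ge0\mid\rho(t)>0\}$ is
finite. Then $\rho(\tau)=0$, so that $y(t)$ and $y(t)+e(t)$ both tend to
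$y(\tau)$ as $t\to\tau$. By~\eqref{eq:second} and the Lipschitz
condition~\eqref{eq:lipschitz} at~$y(\tau)$, we get $\dot\rho\le2L\rho$ almost
everywhere on some interval $[\tau,\tau+\eta]$ with $\eta>0$. There, the
nonnegative function $\exp(-2Lt)\rho(t)$ is nonincreasing and starts from zero.
Hence $\rho=0$ on $[\tau,\tau+\eta]$, contrary to the definition of~$\tau$.
\end{proof}

We can now say precisely what is saved with respect to the earlier methods.
\begin{itemize}
\item
The proof in \cite[Appendix~A]{DGV} needs a strict preorder, a dual description
of the interior of~$K$, a strict comparison result, a family of perturbed
equations, and the continuous dependence of their solutions on a parameter. None
of these appears above. That proof also differentiates the paths at the first
exit time, which needs further justification when controls are merely
measurable; we only differentiate almost everywhere.
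\item
The invariance method \cite{RW,AS} needs tangent cones, the equivalence of
quasimonotonicity with a tangency condition, and an invariance theorem.
In~\cite{AS}, the latter is applied to a differential inclusion for a doubled
system on the interior of $\XX\times\XX$, and the boundary is reached by
approximation. Here, the single line~\eqref{eq:second} replaces these steps, and
$\XX$ need not have interior points.
\item
When $K=\RR^n_+$, the vector~$e$ is the positive part of $x-y$, and we recover
the positive part argument. With the projection, a general cone costs no more
than the orthant, and no lattice operation is needed.
\end{itemize}

\subsection{Comparison theorem for viability kernels}
\label{ss:main}

The following statement is \cite[Theorem~7]{DGV}, without the assumptions that
$K$ has nonempty interior and differs from~$\RR^n$.

\begin{theorem}
\label{th:main}
Let $K\subset\RR^n$ be a closed convex cone, $\phi:\UU\to\UU$ a measurable
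mapping, and $f:\XX\times\UU\to\RR^n$ a $(K,\phi)$-quasimonotone reducible
controlled dynamics that generates a global flow. Let $\DD\subset\XX\times\UU$,
and set
\[
f_\phi(x,u)=f\big(x,\phi(u)\big) \;,\qquad \DD_K=\DD+\big(K\times\{0\}\big) \;.
\]
If $\DD_K$ is a desirable set, that is, if $\DD_K\subset\XX\times\UU$, then
\begin{equation}
\label{eq:inclusion}
\VV(f,\DD)\subset\VV(f_\phi,\DD_K) \;.
\end{equation}
Under the condition
\begin{equation}
\label{eq:condition}
\bigcup_{(x,u)\in\DD}(x+K)\times\{\phi(u)\}\subset\DD \;,
\end{equation}
the set $\DD_K$ is automatically a desirable set, and
$\VV(f,\DD)=\VV(f_\phi,\DD_K)$.
\end{theorem}

\begin{proof}
The mapping $f_\phi$ is measurable and inherits~\eqref{eq:lipschitz}. It
generates the global flow $\Psi_{f_\phi}^{u(\cdot)}=\Psi_f^{u_\phi(\cdot)}$,
because both sides refer to the same differential equation. Given $x_0\in\XX$
and $u(\cdot)\in\Paths$, let $x(\cdot)$ and $y(\cdot)$ be as in
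Proposition~\ref{pr:flows}, with $y_0=x_0$.
\medskip

\noindent$\bullet$ First, suppose that $(x(t),u(t))\in\DD$ for all~$t$. Then
$(x(t)+K)\times\{u(t)\}\subset\DD_K\subset\XX\times\UU$.
Proposition~\ref{pr:flows} gives $y(t)\in x(t)+K$, hence $(y(t),u(t))\in\DD_K$
for all~$t$. This proves~\eqref{eq:inclusion}.
\medskip

\noindent$\bullet$ Second, condition~\eqref{eq:condition} says that
$(x,u)\in\DD_K$ implies $(x,\phi(u))\in\DD$, and in particular $x\in\XX$. Thus,
if $(y(t),u(t))\in\DD_K$ for all~$t$, then $(y(t),u_\phi(t))\in\DD$ for all~$t$.
This proves the reverse inclusion.
\end{proof}

\subsection{Role of the state set}
\label{ss:state}

When $\DD_K\not\subset\XX\times\UU$, Definition~\ref{de:kernel} does not apply
to~$\DD_K$. Since state paths stay in~$\XX$, the natural substitute is
\[
\widehat\DD_K=\DD_K\cap(\XX\times\UU) \;.
\]
With this reading and no further assumption, the inclusion of kernels can fail,
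even for a cone $K\neq\RR^n$ with nonempty interior.

\begin{example}
\label{ex:counter}
Take $\XX=\RR^2\times\{0\}$, $\UU=[0,1]$, $\phi\equiv1$, and
\[
f(x,u)=(u,x_1,0) \;,\qquad
K=\{x\in\RR^3\mid x_1\ge0 \,,\ x_3\ge0 \,,\ x_2^2\le x_1x_3\} \;.
\]
Thus $K$ is the cone of positive semidefinite $2\times2$ matrices. The dynamics
generates a global flow on~$\XX$, and (H2) holds because $(1-u,0,0)\in K$.

To check (H1), let $x,p,e$ be as in~\eqref{eq:qm}, with $p\neq0$. As $p_3=0$, we
have $p=(p_1,0,0)$ with $p_1>0$, hence $e_1=0$. Since $(1,s,s^2)\in K$, we have
$se_2+s^2e_3\ge0$ for all $s\in\RR$, hence $e_2=0$. Therefore
$\ps{f(\cdot,u)}{e}$ vanishes identically, and (H1) holds.

Let $\DD$ consist of the single pair $(x,u)=(0,0)$, so that $0\in\VV(f,\DD)$ and
$\DD_K=K\times\{0\}$. The only path of~$f_\phi$ starting from~$0$ is
$(t,t^2/2,0)$, which is outside~$K$ for $t>0$. Hence
$0\notin\VV(f_\phi,\widehat\DD_K)$.
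\end{example}

The same example shows that the comparisons of flows in \cite[Proposition~6 and
Lemma~9]{DGV} need an assumption on~$\XX$ beyond closedness. Either of the
following is enough:
\begin{itemize}
\item[(S1)] $f$ extends to $\Omega\times\UU$, for some open set
$\Omega\supset\XX$, so that the local Lipschitz condition~\eqref{eq:lipschitz}
and (H1) hold with $\Omega$ in place of~$\XX$;
\item[(S2)] $\XX$ is convex with nonempty interior.
\end{itemize}

\begin{theorem}
\label{th:variant}
Let $K$, $\phi$, $f$ and $\DD$ be as in Theorem~\ref{th:main}, with $\DD_K$ not
necessarily contained in $\XX\times\UU$, and assume (S1) or (S2). Then
$\VV(f,\DD)\subset\VV(f_\phi,\widehat\DD_K)$. Equality holds if
$(x,\phi(u))\in\DD$ for all $(x,u)\in\widehat\DD_K$.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{th:main}. If
$(x(t),u(t))\in\DD$ for all~$t$, then Lemma~\ref{lem:other} in
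Appendix~\ref{app} gives $y(t)\in(x(t)+K)\cap\XX$, hence
$(y(t),u(t))\in\widehat\DD_K$. Conversely, under the last assumption,
$(y(t),u(t))\in\widehat\DD_K$ implies $(y(t),u_\phi(t))\in\DD$.
\end{proof}

\section{Application to viable control of the Wolbachia bacterium}
\label{sec:wolbachia}

We check that Theorem~\ref{th:variant} yields the application given in
\cite[Sect.~4]{DGV}, where mosquitoes carrying \emph{Wolbachia} are released to
curb dengue. The model comes from~\cite{Bliman}. The state
$x=(L_U,A_U,L_W,A_W)\in\XX=\RR_+^4$ counts uninfected larvae and adults, then
infected ones. The control $u\in\UU=[0,u^\sharp]$ is the release of infected
larvae. With positive parameters,
\[
f(x,u)=\begin{pmatrix}
\alpha_U A_U^2/(A_U+A_W)-\nu L_U-\mu\big(1+k(L_U+L_W)\big)L_U\\
\nu L_U-\mu_UA_U\\
\alpha_WA_W-\nu L_W-\mu\big(1+k(L_U+L_W)\big)L_W+u\\
\nu L_W-\mu_WA_W
\end{pmatrix} ,
\]
the quotient being zero when $A_U=A_W=0$. Let
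$K=\RR_-\times\RR_-\times\RR_+\times\RR_+$. Given a vector $\theta$ of four
positive thresholds, the desirable set
\[
\DD=\big((\theta+K)\cap\XX\big)\times\UU
\]
bounds the uninfected populations from above and the infected ones from below.
Here $\DD_K\not\subset\XX\times\UU$, which is why we use
Theorem~\ref{th:variant}.

\begin{proposition}[{\cite[Proposition~8]{DGV}}]
With $f^\sharp(x,u)=f(x,u^\sharp)$, we have $\VV(f,\DD)=\VV(f^\sharp,\DD)$.
\end{proposition}

\begin{proof}
We take $\phi\equiv u^\sharp$, so that $f_\phi=f^\sharp$.
\medskip

\noindent$\bullet$ First, $f$ is a controlled dynamics: the quotient
$A_U^2/(A_U+A_W)$ is continuous on~$\RR_+^2$, with partial derivatives in
$[-1,1]$ away from the origin, and the other terms are polynomial. Extend $f$ to
$\RR^4\times\UU$ by $f(x^+,u)$, where $x^+$ is the componentwise positive part.
As $f_i(x^+,u)\ge0$ when $x_i\le0$, solutions starting in~$\XX$ stay in~$\XX$.
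The sum~$S$ of their components satisfies
$\dot S\le(\alpha_U+\alpha_W)S+u^\sharp$, so the flow is global.
\medskip

\noindent$\bullet$ Second, (H2) holds because $(0,0,u^\sharp-u,0)\in K$. As
$K^\oplus=K$, the premise of~\eqref{eq:qm} forces $p_ie_i=0$ for each~$i$. For
(H1), it is thus enough that, when $p\in K$ and $p_i=0$, passing from $x$ to
$x+p$ does not increase~$f_i$ if $i\in\{1,2\}$, and does not decrease it if
$i\in\{3,4\}$. This can be read off the formulas, since $L_U,A_U$ do not
increase, $L_W,A_W$ do not decrease, and the quotient is nondecreasing in~$A_U$
and nonincreasing in~$A_W$.
\medskip

\noindent$\bullet$ Third, (S2) holds, $\widehat\DD_K=\DD$, and $\DD$ puts no
constraint on the control. The equality case of Theorem~\ref{th:variant}
applies.
\end{proof}

\appendix

\section{Comparison lemma for flows on other state sets}
\label{app}

This appendix serves only for Theorem~\ref{th:variant}. In the convex case, we
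contract towards an interior point, an idea also used in
\cite[Remark~3.1]{AS}.

\begin{lemma}
\label{lem:other}
Proposition~\ref{pr:flows} remains true if the assumption $x(t)+K\subset\XX$ is
replaced by (S1) or by (S2).
\end{lemma}

\begin{proof}
We keep the notation of the proof of Proposition~\ref{pr:flows}.
Inequality~\eqref{eq:first} did not use the assumption that we have removed. As
before, it is enough to show that, if $\tau$ is finite, then $\dot\rho$ is at
most a constant multiple of~$\rho$ almost everywhere on some interval
$[\tau,\tau+\eta]$. Recall that $e(t)\to0$ as $t\to\tau$.
\medskip

\noindent$\bullet$ Under (S1), the point $x+p=y+e$ lies in~$\Omega$ for $t$
close to~$\tau$. Hence \eqref{eq:second} holds for almost every such~$t$, and
gives $\dot\rho\le2L\rho$.
\medskip

\noindent$\bullet$ Under (S2), let $\XX$ contain the closed ball of center~$c$
and radius $r>0$. At each time, set
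\[
a=\frac{rx+\|e\|c}{r+\|e\|} \;,\qquad b=\frac{r(y+e)+\|e\|c}{r+\|e\|} \;.
\]
If $e=0$, then $a=x$ and $b=y$. Otherwise, $a$ is a convex combination of $x$
and~$c$, and $b$ is a convex combination of $y$ and $c+re/\|e\|$. In both cases,
$a,b\in\XX$. As $b-a$ is a positive multiple of~$p$, (H1) gives
$\ps{f(a,u)}{e}\le\ps{f(b,u)}{e}$. Moreover, for some constant~$C$,
\[
\|a-x\|+\|b-y\|\le\frac{\|c-x\|+\|c-y\|+r}{r}\,\|e\|\le C\|e\|
\quad\text{on } [\tau,\tau+1] \;.
\]
In particular, $a(t)\to x(\tau)$ and $b(t)\to y(\tau)$ as $t\downarrow\tau$. Let
$L$ be the larger of the constants in~\eqref{eq:lipschitz} at $x(\tau)$ and
at~$y(\tau)$. For almost every $t>\tau$ close to~$\tau$,
inequality~\eqref{eq:first} yields
\[
\tfrac12\dot\rho\le\ps{f(x,u)-f(a,u)}{e}+\ps{f(b,u)-f(y,u)}{e}\le LC\rho \;.
\qedhere
\]
\end{proof}

\end{document}
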